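# Minimum-Rank Concept Erasure against Degree-$p$ Probes: A $p$-Approximation and Its Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear concept erasure deletes a few directions from a representation so that a concept can no longer be predicted from it. Against linear probes, a singular value decomposition gives the best directions. Against quadratic probes with many classes, or probes of higher degree, existing erasure methods may delete far more directions than necessary. We determine the approximability of this problem. For every degree $p$ and any number of classes, we give a polynomial-time algorithm that deletes at most $pr$ directions and leaks at most $1+\gamma$ times as much as the best choice of $r$ directions, up to an exponentially small additive term. It assumes nothing about the data, and its sample complexity does not depend on the dimension. Under the Unique Games Conjecture, the factor $p$ is optimal for every $p\ge2$. For $p\ge3$ it is optimal even for a binary concept.

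## 1 Introduction

Concept erasure removes information about an attribute, such as gender or part of speech, from a learned representation. It is used for fair representation learning and for causal analysis of neural networks. The usual edit is a linear projection (Ravfogel et al., 2020, 2022; Belrose et al., 2023), which needs no labels at test time and can be folded into the weights of a model. One wants to delete as few directions as possible.

For linear probes the answer is known. The concept is hidden exactly when the class means agree, so one deletes the span of the mean gaps (Belrose et al., 2023). A probe of degree $p$ also sees moments up to order $p$. Several methods therefore try to match covariances as well (Olfat and Aswani, 2019; Kleindessner et al., 2023; Lee et al., 2023; Avitan et al., 2026), or to reduce a kernel discrepancy (Lee et al., 2022). Closest to our formulation, Quirke and Belrose (2025) seek a projection of prescribed rank that brings all class covariances close to their average, and build one by deflation.

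Beyond two classes and degree two, we know of no guarantee comparing such a method with the best projection. Tools from algebraic complexity approximate the number of directions needed for *exact* erasure (Section 7). That number is unstable: an arbitrarily small perturbation of the moments can raise it from one to almost the full dimension. These tools therefore say little about estimated moments, or about concepts that can only be approximately erased.

We settle the problem with the following results.

- We relax deletion to shrinking, and show that a *balanced* shrinking map can be rounded to a nearly optimal projection (Section 3).
- We give an algorithm that finds such a map. With $pr$ deleted directions, it matches the leakage of the best $r$ directions. A variant handles the worst-class spectral norm of the covariance gaps (Section 4).
- We extend the guarantee to the population, with a sample size independent of the dimension and the number of classes (Section 5).
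- We prove that the factor $p$ is optimal under the Unique Games Conjecture. If rank is replaced by Euclidean distortion, no constant factor is possible unless P = NP (Section 6).

Proofs are in the appendices.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The standard basis vectors are $\mathbf e_i$. A *contraction* is a matrix with $\|M\|\le1$. All projections are orthogonal, and the *corank* of a projection is the dimension of its kernel. Let $\mathcal P_r$ be the set of projections on $\mathbb R^d$ of corank at most $r$.

**Setup.** A representation $x\in\mathbb R^d$ and a concept $z\in\mathbb R^G$ are jointly distributed. Typically $z$ is the one-hot vector of a class, but continuous concepts and several attributes at once are allowed. Fix a degree $p$ and a polynomial $\kappa(t)=\sum_{j=1}^pc_jt^j$ with all $c_j>0$. The *moment gaps* are the symmetric tensors $T_{j,a}=\operatorname{Cov}(x^{\otimes j},z_a)$.

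**Definition 1 (Leakage).** For $M\in\mathbb R^{d\times d}$, let
$$L(M)=\sum_{j=1}^p\sum_{a=1}^Gc_j\,\|M^{\otimes j}T_{j,a}\|_F^2,\qquad L_r^\star=\min_{\Pi\in\mathcal P_r}L(\Pi).$$

This is the Hilbert–Schmidt independence criterion (Gretton et al., 2005) between $Mx$ and $z$, with kernels $\kappa(\langle x,x'\rangle)$ and $\langle z,z'\rangle$. For one-hot $z$, it vanishes exactly when the class-conditional moments of $Mx$ agree up to order $p$. Equivalently, no polynomial of degree $p$ beats a constant predictor under any convex loss (Belrose et al., 2023, applied to the monomials of $Mx$).

We will repeatedly use
$$L(BM)\le\max\{1,\|B\|\}^{2p}\,L(M).\tag{1}$$
In particular, whether $L(M)=0$ depends only on $\ker M$. For exact erasure, projections are thus as good as arbitrary linear maps.

**Computation.** Outside Section 5, the distribution is uniform on $n$ given points. We count real arithmetic operations, elementary functions and symmetric eigendecompositions.

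## 3 A Soft Formulation of Nulling

### 3.1 Leaky Directions

Let $A_{j,a}$ be the $d\times d^{j-1}$ flattening of $M^{\otimes j}T_{j,a}$, and define
$$R(M)=\sum_{j,a}j\,c_j\,A_{j,a}A_{j,a}^\top\succeq0.\tag{2}$$
For two classes and $p=2$, $R(I)$ is proportional to $c_1ff^\top+2c_2S^2$, where $f$ is the mean gap and $S$ the second-moment gap. Nulling $f$ and the eigenvectors of $S$ of largest absolute eigenvalue is the rule of Lee et al. (2023). We select directions by the same principle. The next lemma shows that $R$ measures the effect of a deletion to within a factor $p$.

**Lemma 1.** For every matrix $M$ and projection $P$,
$$\tfrac1p\langle P,R(M)\rangle\le L(M)-L((I-P)M)\le\langle P,R(M)\rangle.$$

### 3.2 Balanced Maps and Their Rounding

We search over invertible contractions $M$. Let $H(M)=-\log(MM^\top)\succeq0$, with orthonormal eigenvectors $u_i$ and eigenvalues $h_i$. The number $h_i$ measures how strongly the $i$-th singular direction has been shrunk.

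Fix a threshold $\theta>0$ and let $k(M)=|\{i:h_i>\theta\}|$. The *rounding* $\Pi(M)$ is the projection of corank $k(M)$ that deletes the corresponding right singular vectors of $M$. Let $Q$ project onto $\operatorname{span}\{u_i:h_i>\theta\}$. Then $(I-Q)M=M\Pi(M)$, and so
$$\Pi(M)=B(I-Q)M,\qquad B=\Pi(M)M^{-1},\qquad\|B\|\le e^{\theta/2}.\tag{3}$$

**Definition 2 (Balance).** Given a tolerance $\beta\in(0,1)$, an invertible contraction $M$ is *balanced at price* $\lambda>0$ if
$$R(M)\preceq(1+\beta)\lambda I\qquad\text{and}\qquad u_i^\top R(M)u_i\ge(1-\beta)\lambda\ \text{ whenever }h_i>\theta.$$

In words, no direction leaks much more than the price, and every shrunk direction still leaks nearly the price.

**Lemma 2.** If $M$ is balanced at price $\lambda$, then for every $r$,
$$e^{-p\theta}L(\Pi(M))+(1-\beta)\lambda\,\frac{k(M)}p\le L_r^\star+(1+\beta)\lambda r.$$

When $k(M)=pr$, the two terms containing $\lambda$ almost cancel. The task is to find a balanced map with exactly this many shrunk directions, at a price small enough for the remainder to be negligible.

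### 3.3 Comparison to Hard Nulling

Given a graph, take $p=2$, no mean gaps, and a second-moment gap $\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top$ for each edge $ij$. Appendix D realizes these gaps with data. Deleting the coordinates of a vertex cover erases the concept exactly. Three natural rules do much worse.

- Nulling a leading eigenvector of each gap deletes $d-1$ directions on a star. One suffices.
- Nulling eigenvectors of $R(I)$ in decreasing order of eigenvalue needs at least $d-1$ directions on the disjoint union of $K_{2,d-4}$ and one edge. Three suffice.
- Recomputing $R$ after each deletion, with ties broken along coordinate axes, is the maximum-degree greedy rule for vertex cover. It can lose a factor $\Omega(\log d)$ (Papadimitriou and Steiglitz, 1982, Section 17.1).

Our algorithm avoids these losses by being able to undo its earlier decisions.

## 4 Algorithmic Viewpoint: Shrink and Release

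### 4.1 The Algorithm

We state the algorithm for a class of objectives, so that one analysis gives both of our theorems.

**Definition 3 (Regularity).** Let $F(M)\ge0$ depend only on $M^\top M$, and let $q\ge1$. We call $F$ *$q$-regular* with gradient $R$ if, for every invertible $M$ and symmetric $X$, the function $\varphi(t)=F(e^{tX/2}M)$ is smooth and
$$\varphi'(0)=\langle R(M),X\rangle,\qquad R(M)\succeq0,\qquad F(M)\le\operatorname{tr}R(M)\le qF(M),$$
$$0\le\varphi''(t)\le q^2\|X\|^2\varphi(t).$$

Balance for $F$ is defined as in Definition 2, using its gradient.

**Lemma 3.** The leakage $L$ is $p$-regular with gradient (2). For symmetric $S_1,\dots,S_G$ and even $q$, the function $\sum_a\operatorname{tr}[(MS_aM^\top)^q]$ is $q$-regular with gradient $q\sum_a(MS_aM^\top)^q$.

> **Algorithm 1: Shrink and Release**
>
> **Input:** a $q$-regular $F$ with $F(I)>0$, a budget $K<d$, a tolerance $\beta\in(0,\frac12]$, and a final price $\lambda_{\min}>0$.
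>
> Set $M=I$, $\lambda=qF(I)$, $\ell=\max\{0,\log(\lambda/\lambda_{\min})\}$, and fix
> $$b=4d(1+\ell),\qquad\theta=\frac{\beta}{4q^2b},\qquad\delta=\frac{\beta\theta}{8b},\qquad\eta=\frac{\delta}{4q^2b}.$$
> Repeat:
> 1. Apply the first rule whose condition holds.
>    - *Shrink.* If a top unit eigenvector $u$ of $R(M)$ has $u^\top R(M)u>(1+\delta)\lambda$, set $M'=e^{-\eta uu^\top/2}M$.
>    - *Release.* If some $i$ has $h_i\ge\eta$ and $u_i^\top R(M)u_i<(1-\delta)\lambda$, set $M'=e^{\eta u_iu_i^\top/2}M$.
>    - *Reprice.* If $\lambda>\lambda_{\min}$, replace $\lambda$ by $\lambda/(1+\delta)$ and set $M'=M$.
>    - Otherwise, return $\Pi(M)$.
> 2. If $k(M')>K$, return $\Pi(M)$. Otherwise set $M=M'$.

**Description of the algorithm.** Shrinking and releasing both decrease $F(M)/\lambda-\log\det(M^\top M)$. The price falls so slowly that every iterate nearly minimizes this potential, and is therefore balanced. Each move has rank one, so $k(M)$ cannot jump over the budget.

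The moment tensors are never formed. With $C_{ij}=\langle z_i-\bar z,z_j-\bar z\rangle/n^2$, we have
$$L(M)=\sum_{i,j}C_{ij}\,\kappa(\langle Mx_i,Mx_j\rangle),\qquad R(M)=\sum_{i,j}C_{ij}\,\kappa'(\langle Mx_i,Mx_j\rangle)\,Mx_i(Mx_j)^\top.$$
Each iteration thus takes time polynomial in $n$, $d$ and $p$.

**Lemma 4.** Algorithm 1 stops after $O(q^6b^6/\beta^4)$ iterations. At that point $M$ is balanced at the current price $\lambda$, $k(M)\le K$, and one of the following holds.

1. $\lambda\le\lambda_{\min}$.
2. $k(M)=K$, and the last proposal $M'$ is balanced at price $\lambda$ with $k(M')=K+1$. Moreover, $M=B'M'$ for some $B'$ with $\|B'\|\le e^{\eta/2}$.

### 4.2 Approximation Guarantees

Lemmas 2 and 4 give the main result.

**Theorem 1.** Given any dataset, integers $p,r\ge1$, and $\gamma,\tau\in(0,1]$, one can deterministically compute a projection $\Pi$ with
$$\operatorname{corank}(\Pi)\le pr\qquad\text{and}\qquad L(\Pi)\le(1+\gamma)L_r^\star+\tau.$$
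The running time is polynomial in $n$, $d$, $G$, $p$, $1/\gamma$ and $\log(2+L(I)/\tau)$.

The factor $p$ does not depend on the dimension, the number of classes or the accuracy. No eigengap is assumed, and $L_r^\star$ need not be known or small.

For quadratic probes one may prefer to control the worst class and the worst direction. Given symmetric gaps $S_a$, such as the differences between the class covariances and their average, let
$$N(M)=\max_a\|MS_aM^\top\|,\qquad N_r^\star=\min_{\Pi\in\mathcal P_r}N(\Pi).$$
A mean gap $f$ can be included by adding $ff^\top$ to the list.

**Theorem 2.** Given symmetric $S_1,\dots,S_G$, integers $r\ge1$ and $K\ge2r$, and $\gamma,\tau\in(0,1]$, one can deterministically compute $\Pi\in\mathcal P_K$ with
$$N(\Pi)\le(1+\gamma)\frac{K+1}{K+1-2r}\,N_r^\star+\tau.$$
The running time is polynomial in $d$, $G$, $1/\gamma$ and $\log(2+N(I)/\tau)$.

When $r$ directions erase exactly, $2r$ directions reach leakage $\tau$. In general, $4r$ directions reach $2(1+\gamma)N_r^\star+\tau$.

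## 5 Statistical Viewpoint: Dimension-Free Learnability

Theorem 1 tolerates a nonzero optimum, so it transfers directly from a sample to the population.

**Corollary 1.** Suppose $\kappa(\|x\|^2)\le1$ and $\|z\|\le1$ almost surely, and let $\varepsilon,\rho\in(0,1)$. From $O(\varepsilon^{-2}\log(2/\rho))$ independent samples, one can compute in polynomial time a projection $\Pi\in\mathcal P_{pr}$ such that, with probability at least $1-\rho$, the population leakage satisfies
$$\sqrt{L(\Pi)}\le\sqrt{L_r^\star}+\varepsilon.$$

We can also treat all degrees at once. For $\kappa(t)=e^t-1$, bounded $x$ and one-hot $z$, zero leakage means that $\Pi x$ is independent of $z$.

**Corollary 2.** Let $\kappa(t)=e^t-1$, and suppose $\|x\|,\|z\|\le1$. For $\tau\le1/10$, the conclusion of Theorem 1 holds with corank $O\big(r\log(1/\tau)/\log\log(1/\tau)\big)$.

## 6 Complexity Viewpoint: The Factor $p$ Is Optimal

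Fix $p\ge2$ and $\kappa$. An *$\alpha$-eraser* receives a dataset with one-hot labels, an integer $r$ with $L_r^\star=0$, and $\tau>0$. In time polynomial in the input length and $1/\tau$, it returns a projection of corank at most $\alpha r$ and leakage at most $\tau$. This asks less than Theorem 1, because it covers only exactly erasable instances and allows time polynomial in $1/\tau$.

**Theorem 3.**

(a) Assume the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$. Then there is no $\alpha$-eraser for any constant $\alpha<p$. For $\alpha<p-1$, the assumption $\mathrm P\ne\mathrm{NP}$ suffices.

(b) For $p\ge3$, both statements hold for datasets with two classes, with $\mathrm{NP}\not\subseteq\mathrm{BPP}$ in place of $\mathrm P\ne\mathrm{NP}$.

For $p=2$, part (a) also holds for the spectral objective. The requirement $K\ge2r$ in Theorem 2 therefore has the optimal constant.

The case omitted from (b) is easy. For two classes and $p=2$, first delete the mean gap, and suppose the remaining gap has $n_+$ positive and $n_-$ negative eigenvalues. By Sylvester's law of inertia, exact erasure takes precisely $\max\{n_+,n_-\}$ further directions.

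For whitened data, the corank equals the distortion $\mathbb E\|x-\Pi x\|^2$. Without whitening, distortion behaves very differently from rank.

**Proposition 1.** For $p=2$, it is NP-hard to approximate $\min\{\mathbb E\|x-\Pi x\|^2:L(\Pi)=0\}$ within any constant factor.

## 7 Other Related Works

**Exact erasure and tensor ranks.** Exact erasure asks for a subspace on which given polynomials vanish. For a single form, the least codimension is its slice rank. Connections with covering problems, and the resulting NP-hardness, appear in Sawin and Tao (2016), Bläser et al. (2021) and Bei et al. (2021). Our reduction follows this line, adding a quantitative leakage bound and the two-class case.

For quadratic forms, the non-commutative rank algorithm of Ivanyos et al. (2018) gives a factor two for exact erasure, by intersecting the two subspaces in its certificate. See Franks et al. (2023) for a scaling algorithm. For higher orders, the $G$-stable rank of Derksen (2022) determines the slice rank up to a factor equal to the order, and is closely tied to tensor scaling (Bürgisser et al., 2018). These are the closest precedents for the factor $p$. They concern exact vanishing, whereas Theorem 1 constructs a subspace that competes with the optimum at every level of leakage.

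**Covering and scaling.** Lemma 2 is a matrix analogue of the primal–dual analysis of vertex cover by Bar-Yehuda and Even (1981). Theorem 1 corresponds to the guarantee for partial cover of Gandhi et al. (2004), with all directions in $\mathbb R^d$ in place of finitely many sets. Convexity along the curves $e^{tX/2}M$ goes back to Kempf and Ness (1979). The log-determinant was proposed as a surrogate for rank by Fazel et al. (2003).

## 8 Conclusion

Minimum-rank erasure against degree-$p$ probes can be approximated within a factor $p$, with essentially no loss in leakage. Under the Unique Games Conjecture, no smaller factor is possible. The polynomial in our running time is large, and we have not tried to optimize it. The best factor for quadratic probes with a fixed number $G\ge3$ of classes remains open.

## Appendix A. Proofs of Lemmas 1, 2 and 3

### A.1 Proof of Lemma 1: The Effect of a Deletion

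Work in an orthonormal basis in which $P$ projects onto a set $J$ of coordinates. Consider an entry of $M^{\otimes j}T_{j,a}$ with exactly $s$ of its indices in $J$. Let $w$ be its square multiplied by $c_j$.

The entry contributes $w\mathbf 1[s\ge1]$ to $L(M)-L((I-P)M)$. Since the tensor is symmetric, the factor $j$ in (2) can be replaced by a sum over its $j$ flattenings, so the entry contributes $ws$ to $\langle P,R(M)\rangle$. The lemma follows from $s/p\le\mathbf 1[s\ge1]\le s$. ∎

### A.2 Proof of Lemma 2: Rounding a Balanced Map

Let $\Pi^\star$ attain $L_r^\star$, and let $P$ project onto $M(\ker\Pi^\star)$. Then $\operatorname{rank}P\le r$, and
$$(I-P)M=(I-P)M\,\Pi^\star.\tag{4}$$
As $(I-P)M$ is a contraction, (1) and (4) give $L((I-P)M)\le L_r^\star$. The upper bound in Lemma 1 and the first balance condition now give
$$L(M)\le L_r^\star+(1+\beta)\lambda r.$$

With $Q$ as in (3), the lower bound in Lemma 1 and the second balance condition give
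$$L((I-Q)M)\le L(M)-(1-\beta)\lambda k(M)/p.$$
Finally, (1) and (3) give $L(\Pi(M))\le e^{p\theta}L((I-Q)M)$. Combine the three inequalities. ∎

### A.3 Proof of Lemma 3: Regularity

Both functions are unchanged when $M$ is multiplied on the left by an orthogonal matrix. They therefore depend only on $M^\top M$.

For $L$, work in an eigenbasis of $X$, with eigenvalues $\xi_i$. Then
$$\varphi(t)=\sum_{j,a}c_j\sum_{i_1,\dots,i_j}(M^{\otimes j}T_{j,a})_{i_1\cdots i_j}^2\,e^{t(\xi_{i_1}+\dots+\xi_{i_j})}.$$
Differentiating gives $\varphi'(0)=\langle R(M),X\rangle$ and $0\le\varphi''\le p^2\|X\|^2\varphi$. The trace bounds follow from (2).

For the second function, it suffices to treat one summand. Let $S_t=e^{tX/2}MS_aM^\top e^{tX/2}$, so that $\varphi(t)=\operatorname{tr}S_t^q$. From $\dot S_t=(XS_t+S_tX)/2$ we get $\varphi'(t)=q\operatorname{tr}(S_t^qX)$. This identifies the gradient, which is positive semidefinite because $q$ is even, and whose trace is $q\varphi(0)$. Next,
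$$\varphi''(t)=q\sum_{i=0}^{q-1}\operatorname{tr}\big(S_t^i\,\dot S_t\,S_t^{q-1-i}X\big)\le q^2\|X\|^2\operatorname{tr}S_t^q$$
by Hölder's inequality for Schatten norms.

For convexity, allow $t$ to be complex. The map $t\mapsto S_t$ is entire. Its Schatten $q$-norm depends only on $\operatorname{Re}t$, because $e^{iyX/2}$ is unitary for real $y$. By the three-lines theorem this norm is log-convex on the real line. Its $q$-th power $\varphi$ is therefore convex. ∎

## Appendix B. Proof of Lemma 4: Every Iterate Is Balanced

For an invertible contraction $M$, define
$$\Psi_\lambda(M)=F(M)/\lambda+\operatorname{tr}H(M)\ge0,\qquad\Gamma=I-R(M)/\lambda.$$
Both moves preserve invertibility. Shrinking preserves $\|M\|\le1$. So does releasing, which lowers one $h_i\ge\eta$ by $\eta$ and leaves the others unchanged.

Call a state $(M,\lambda)$ *settled* if neither move applies. The initial state is settled, because $H(I)=0$ and $\operatorname{tr}R(I)\le qF(I)$. Below, "visited states" include the last proposal $(M',\lambda)$.

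**Step 1: a Taylor bound.** Regularity gives $|\varphi'|\le q\|X\|\varphi$. If $q\|X\|\le1$, then $\varphi\le e\varphi(0)$ on $[0,1]$. Also, $\operatorname{tr}H(e^{X/2}M)=\operatorname{tr}H(M)-\operatorname{tr}X$. Hence, whenever $\Psi_\lambda(M)\le b$ and $q\|X\|\le1$,
$$\Psi_\lambda(e^{X/2}M)\le\Psi_\lambda(M)-\langle\Gamma,X\rangle+2q^2b\|X\|^2.\tag{5}$$

**Step 2: termination.** While $\Psi\le b$, inequality (5) shows that each shrink or release lowers $\Psi$ by at least $\eta\delta-2q^2b\eta^2=\eta\delta/2$.

Repricing happens only at settled states. There it raises $\Psi$ by
$$\delta F(M)/\lambda\le\delta\operatorname{tr}R(M)/\lambda\le2\delta d.$$
There are at most $1+2\ell/\delta$ repricings, and initially $\Psi\le1$. The initial value and all increases thus total at most $1+2d+4d\ell\le b$.

By induction, $\Psi\le b$ at every visited state. There are at most $2b/(\eta\delta)$ moves, and substituting the parameters gives the stated iteration bound.

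**Step 3: settled states nearly minimize the potential.** Let $(M,\lambda)$ be a settled visited state, and write $H=H(M)$. Let $Z$ be an invertible contraction with $\Psi_\lambda(Z)\le\Psi_\lambda(M)$. Put
$$X=\log\big(M^{-\top}Z^\top ZM^{-1}\big),$$
so that $Z^\top Z=M^\top e^XM$.

Since $Z^\top Z\preceq I$, we have $e^X\preceq(MM^\top)^{-1}$. Operator monotonicity of the logarithm gives $X\preceq H$. Taking determinants gives $\operatorname{tr}(H-X)=\operatorname{tr}H(Z)\le b$.

No shrink applies, so $\Gamma\succeq-\delta I$. Together with convexity of $\varphi$, this gives
$$\Psi_\lambda(M)-\Psi_\lambda(Z)\le\langle\Gamma,X\rangle=\langle\Gamma,H\rangle-\langle\Gamma,H-X\rangle\le\langle\Gamma,H\rangle+\delta b.$$
No release applies, so $u_i^\top\Gamma u_i\le\delta$ whenever $h_i\ge\eta$. Also $\Gamma\preceq I$. Therefore
$$\langle\Gamma,H\rangle=\sum_ih_i\,u_i^\top\Gamma u_i\le\delta b+\eta d\le2\delta b.$$
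Thus $\Psi_\lambda(M)\le\inf\Psi_\lambda+3\delta b$, where the infimum is over invertible contractions.

**Step 4: all visited states are balanced.** Repricing raises $\Psi$ by at most $\delta b$ and does not lower its infimum. The moves that follow lower $\Psi$. Every visited state therefore satisfies
$$\Psi_\lambda(M)\le\inf\Psi_\lambda+4\delta b=\inf\Psi_\lambda+\beta\theta/2.$$
Suppose $\|X\|=\theta$ and $e^{X/2}M$ is a contraction. Then (5) gives
$$\langle\Gamma,X\rangle\le\beta\theta/2+2q^2b\theta^2=\beta\theta.$$
Taking $X=-\theta uu^\top$ for an arbitrary unit vector $u$ gives the first balance condition. Taking $X=\theta u_iu_i^\top$ with $h_i>\theta$ gives the second.

**Step 5: the stopping state.** The algorithm maintains $k(M)\le K$. If it returns in line 1, then $\lambda\le\lambda_{\min}$.

Otherwise a move produced $k(M')>K$. A move changes $M^\top M$ by a matrix of rank one. By eigenvalue interlacing, the number of eigenvalues below $e^{-\theta}$ changes by at most one. Hence $k(M)=K$ and $k(M')=K+1$. The bound on $B'$ follows from the form of the move. ∎

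## Appendix C. Proofs of the Approximation Guarantees

If the budget is at least $d$, return $\Pi=0$. If the objective vanishes at $I$, return $I$. We exclude these cases below. The running times follow by substituting the chosen parameters into Lemma 4.

### C.1 Proof of Theorem 1

Run Algorithm 1 with
$$F=L,\qquad q=p,\qquad K=pr,\qquad\beta=\frac{\gamma}{8pr},\qquad\lambda_{\min}=\frac{\tau}{4r}.$$
Note that $e^{p\theta}\le e^\beta\le1+\gamma/4$.

In case 1 of Lemma 4, Lemma 2 gives
$$L(\Pi(M))\le(1+\gamma/4)(L_r^\star+\tau/2)\le(1+\gamma)L_r^\star+\tau.$$

In case 2, first apply Lemma 2 to $M'$ and drop the nonnegative leakage term. Since $k(M')=pr+1$,
$$L_r^\star\ge\lambda\Big(\frac{1-\beta}p-2\beta r\Big)\ge\frac{\lambda}{2p}.$$
Now apply Lemma 2 to $M$, for which $k(M)=pr$:
$$L(\Pi(M))\le e^{p\theta}(L_r^\star+2\beta\lambda r)\le(1+\gamma/4)(1+\gamma/2)L_r^\star\le(1+\gamma)L_r^\star.\qquad∎$$

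### C.2 Proof of Theorem 2

Let $\beta=\gamma/(32(K+1))$, and let $q$ be the smallest even integer that is at least $\beta^{-1}\log(dG/\beta)$. Run Algorithm 1 with $F(M)=\sum_a\operatorname{tr}[(MS_aM^\top)^q]$ and $\lambda_{\min}=(\tau/2)^q$. Since $N(BM)\le\|B\|^2N(M)$, equation (3) gives $N(\Pi(M))\le e^\theta N(M)$.

In case 1 of Lemma 4, we have $qN(M)^q\le\|R(M)\|\le2\lambda_{\min}$. Hence $N(M)\le\tau/2$ and $N(\Pi(M))\le\tau$.

In case 2, write $S_a'=M'S_aM'^\top$, $R=R(M')$ and $t=N(M')$. Then
$$N(\Pi(M))\le e^{\theta+\eta}t\le e^\beta t.$$
If $t\le N_r^\star$, we are done. Assume therefore that $y=N_r^\star/t<1$.

Let $\Pi^\star$ attain $N_r^\star$, and let $P$ project onto $M'(\ker\Pi^\star)$. As in (4), we have $\|(I-P)S_a'(I-P)\|\le N_r^\star$ for every $a$.

Consider a unit eigenvector $v$ of some $S_a'$, with eigenvalue $\mu$ satisfying $|\mu|\ge(1-\beta)t$. All eigenvalues of $S_a'$ lie in $[-t,t]$, so
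$$\operatorname{sign}(\mu)S_a'\succeq(|\mu|+t)vv^\top-tI.$$
Restricting this inequality to the range of $I-P$ gives
$$\|(I-P)v\|^2\le\frac{t+N_r^\star}{t+|\mu|}\le\frac{1+y}{2-\beta}\le\frac{1+y}2+\beta.$$

The matrix $R$ is the sum of $q\mu^qvv^\top$ over all eigenpairs of all $S_a'$. Those with $|\mu|<(1-\beta)t$ contribute at most $dG\,q\,t^qe^{-\beta q}\le\beta\operatorname{tr}R$ to its trace. Consequently,
$$\langle P,R\rangle\ge\Big(\frac{1-y}2-2\beta\Big)\operatorname{tr}R.$$

Balance of $M'$ gives $\langle P,R\rangle\le(1+\beta)\lambda r$ and $\operatorname{tr}R\ge(1-\beta)\lambda(K+1)$. With $\nu=2r/(K+1)<1$, it follows that
$$1-y\le\nu\,\frac{1+\beta}{1-\beta}+4\beta\le\nu+8\beta.$$
Since $1-\nu\ge1/(K+1)$, we get $y\ge(1-\nu)(1-\gamma/4)$. Therefore
$$N(\Pi(M))\le\frac{e^\beta N_r^\star}{(1-\nu)(1-\gamma/4)}\le\frac{1+\gamma}{1-\nu}N_r^\star.\qquad∎$$

### C.3 Proofs of Corollaries 1 and 2

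**Corollary 1.** Let $\phi(x)=(\sqrt{c_j}\,x^{\otimes j})_{j\le p}$, so that $\|\phi(x)\|\le1$. By McDiarmid's inequality, with probability at least $1-\rho$, the empirical means of $\phi\otimes z$, $\phi$ and $z$ are each within $\Delta/3$ of their expectations, where
$$\Delta=3\big(1+\sqrt{2\log(3/\rho)}\big)/\sqrt n.$$
The empirical cross-covariance of $\phi$ and $z$ is then within $\Delta$ of the true one in Frobenius norm. Tensor powers of projections are contractions, so the empirical leakage $\hat L$ satisfies $|\hat L(\Pi)^{1/2}-L(\Pi)^{1/2}|\le\Delta$ for every projection $\Pi$.

Choose $n$ so that $\Delta\le\varepsilon/4$, and apply Theorem 1 to the sample with $\gamma=\Delta$ and $\tau=\Delta^2$. Since $L_r^\star\le1$,
$$\sqrt{L(\Pi)}\le(1+\Delta/2)\big(\sqrt{L_r^\star}+\Delta\big)+2\Delta\le\sqrt{L_r^\star}+4\Delta.\qquad∎$$

**Corollary 2.** Here $c_j=1/j!$ and $\sum_a\|T_{j,a}\|_F^2\le1$. Dropping all degrees above $p$ lowers the leakage of any projection by at most $2/(p+1)!$. Choose the least $p$ with $2/(p+1)!\le\tau/2$, and apply Theorem 1 with additive error $\tau/2$. ∎

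## Appendix D. Proofs of the Hardness Results

We use three published results.

- For every $p\ge2$ and $\epsilon>0$, the Unique Games Conjecture implies that vertex cover in $p$-uniform hypergraphs is NP-hard to approximate within $p-\epsilon$ (Khot and Regev, 2008). For $p\ge3$, it is NP-hard within $p-1-\epsilon$ unconditionally (Dinur et al., 2005).
- The permanent of a positive semidefinite matrix is at least the product of its diagonal entries (Marcus, 1963).
- If $0\preceq A\preceq I$ and $\omega$ has independent uniform signs, then $\Pr[\omega^\top A\omega<\frac12\operatorname{tr}A]\le2e^{-c\operatorname{tr}A}$ for an absolute constant $c>0$. This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013) together with $\|A\|_F^2\le\operatorname{tr}A$.

### D.1 Realizing Prescribed Moment Gaps

Let $\mathcal E$ index $m$ tuples of vectors $(w_{e,1},\dots,w_{e,p})$, and define
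$$J_e=\frac1{\sqrt{p!}}\sum_\pi w_{e,\pi(1)}\otimes\dots\otimes w_{e,\pi(p)},$$
where $\pi$ ranges over permutations of $[p]$. Draw $e\in\mathcal E$ and $s\in\{\pm1\}^p$ uniformly, and put $x=\sum_is_iw_{e,i}$ and $\chi=\prod_is_i$. Then $\mathbb E[\chi x^{\otimes j}\mid e]$ equals $0$ for $j<p$ and $\sqrt{p!}\,J_e$ for $j=p$. We use two labelings.

*Many classes.* Draw $e'\in\mathcal E$ uniformly and independently. Let $\sigma=\chi$ if $e'=e$, and let $\sigma$ be an independent uniform sign otherwise. The label is $(e',\sigma)$. Given $(e,s)$, this label has probability $(1+\sigma\chi\mathbf 1[e=e'])/(2m)$. Hence
$$L(\Pi)=\frac{c_p\,p!}{2m^4}\sum_e\|\Pi^{\otimes p}J_e\|_F^2.\tag{6}$$

*Two classes.* Fix signs $\omega_e$, and let the label be $\omega_e\chi$. With $J_\omega=\sum_e\omega_eJ_e$,
$$L(\Pi)=\frac{c_p\,p!}{2m^2}\|\Pi^{\otimes p}J_\omega\|_F^2.\tag{7}$$

Both distributions are uniform on a list of at most $2^{p+1}m^2$ labeled points.

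### D.2 Proof of Theorem 3

Take a $p$-uniform hypergraph on $[d]$ with $m$ edges and cover number $r$. Choose a constant $\vartheta\in(0,1)$ such that $\alpha/(1-\vartheta)$ is below the relevant hardness threshold. We use an $\alpha$-eraser to find a cover of size at most $\alpha r/(1-\vartheta)$. As $r$ is unknown, we try every value, enforce the eraser's time bound, and keep the smallest valid cover.

**Part (a).** For each edge, take the tuple of its standard basis vectors, and use the many-class labeling. Deleting the coordinates of a cover annihilates every $J_e$, so $L_r^\star=0$. For any projection $\Pi$, Marcus's inequality gives
$$\|\Pi^{\otimes p}J_e\|_F^2=\operatorname{per}(\Pi_{e\times e})\ge\prod_{i\in e}\Pi_{ii}.\tag{8}$$

Run the eraser with $\tau=c_p\,p!\,\vartheta^p/(4m^4)$, and let $C=\{i:\Pi_{ii}<\vartheta\}$. If an edge missed $C$, then (6) and (8) would give $L(\Pi)\ge2\tau$. So $C$ is a cover. Its size satisfies
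$$(1-\vartheta)|C|\le\operatorname{tr}(I-\Pi)\le\alpha r.$$

For $p=2$, the matrix $\Pi J_e\Pi$ has rank at most two, so its spectral and Frobenius norms differ by at most a factor $\sqrt2$. The same reduction therefore applies to the spectral objective.

**Part (b).** Replace each vertex by $D$ copies, and each edge by the $D^p$ edges obtained by choosing one copy of each of its vertices. The resulting tensors $J_e$ are orthonormal. Choose independent uniform signs $\omega_e$ and use the two-class labeling. Deleting all copies of a cover shows that $L_{rD}^\star=0$.

Let $\mathcal B$ be the set of projections on $\mathbb R^{dD}$ with
$$\sum_e\|\Pi^{\otimes p}J_e\|_F^2\ge(\vartheta D)^p.$$
We claim that, for a suitable polynomially bounded $D$, with probability at least $9/10$,
$$\|\Pi^{\otimes p}J_\omega\|_F\ge1\qquad\text{for all }\Pi\in\mathcal B.\tag{9}$$

For fixed $\Pi\in\mathcal B$, the squared norm is $\omega^\top A\omega$, where $A$ is the Gram matrix of the tensors $\Pi^{\otimes p}J_e$. We have $0\preceq A\preceq I$ and $\operatorname{tr}A\ge(\vartheta D)^p$. The squared norm is therefore at least $(\vartheta D)^p/2$, except with probability $2e^{-c(\vartheta D)^p}$.

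Let $\zeta=1/(p\sqrt{mD^p})$. The set $\mathcal B$ contains a $\zeta$-net in spectral norm of size at most $(3/\zeta)^{d^2D^2}$. Moving $\Pi$ by $\zeta$ changes $\|\Pi^{\otimes p}J_\omega\|_F$ by at most $p\zeta\|J_\omega\|_F=1$. Provided $(\vartheta D)^p\ge8$, a union bound shows that (9) fails with probability at most
$$2\exp\big(O(d^2D^2\log(mD))-c(\vartheta D)^p\big).$$
As $p\ge3$, this is below $1/10$ when $D$ is a large constant multiple of $(dm)^3$. This proves the claim.

Run the eraser with budget $rD$ and $\tau=c_p\,p!/(4(mD^p)^2)$. By (7) and (9), its output $\Pi$ lies outside $\mathcal B$. Let $y_v$ be the average of $\Pi_{ii}$ over the copies of $v$, and put $C=\{v:y_v<\vartheta\}$.

Suppose an original edge $f$ missed $C$. Summing (8) over the copies of $f$ would give at least $D^p\prod_{v\in f}y_v\ge(\vartheta D)^p$, placing $\Pi$ in $\mathcal B$. So $C$ is a cover, and
$$(1-\vartheta)D|C|\le\operatorname{tr}(I-\Pi)\le\alpha rD.\qquad∎$$

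### D.3 Proof of Proposition 1

Take a 3-CNF formula with $t$ clauses, in which some variable occurs with both signs. Let $A=2^t$, and take orthonormal vectors $\mathbf e_0,a_1,b_1,\dots,a_t,b_t$. Assign to the three literal occurrences of clause $j$ the vectors
$$a_j,\qquad b_j,\qquad a_j+b_j+\mathbf e_0/A.$$

Form one pair $(w,w')$ for every two complementary occurrences. Apply the many-class construction with $p=2$, and call the resulting representation $x'$. Let $x=x'\pm A\mathbf e_0$ with an independent uniform sign. This leaves the moment gaps of orders one and two unchanged.

By (6), $L(\Pi)=0$ exactly when $W=\ker\Pi$ contains a member of every pair. With $P=I-\Pi$,
$$\mathbb E\|x-\Pi x\|^2=\mathbb E\|Px'\|^2+A^2\|P\mathbf e_0\|^2,\qquad\mathbb E\|x'\|^2\le6.$$

Suppose the formula is satisfiable. Fix a satisfying assignment, and let $W$ be spanned by the vectors of the false occurrences. Then $L(\Pi)=0$. For each clause whose third literal is false, let $g_j\in\{a_j,b_j\}$ be the vector of a true literal. The vector $\mathbf e_0-A^{-1}\sum_jg_j$ is orthogonal to $W$. Hence $\|P\mathbf e_0\|^2\le t/A^2$, and the distortion is at most $t+6$.

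Suppose the formula is unsatisfiable and $L(\Pi)=0$. The occurrences whose vectors lie outside $W$ contain no complementary pair, so they cannot meet every clause. Some clause therefore has all three of its vectors in $W$. Then $\mathbf e_0\in W$, and the distortion is at least $4^t$.

The ratio $4^t/(t+6)$ is unbounded, which proves the proposition. ∎
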